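# Exact Context-Length Exponents for the Sample Complexity of Gated Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head can be gated after the value projection or after the scaled dot-product attention (SDPA) output. Nguyen et al. (2026) gave the same polynomial sample complexity for both placements, with the context length $N$ hidden in the constants. We determine the dependence on $N$ for independent isotropic tokens, with matching lower and upper bounds. With a value gate, recovering the parameters to accuracy $\epsilon$ takes $\Theta(N\epsilon^{-2})$ samples. With an output gate it takes $\Theta(N^{\kappa}\epsilon^{-2})$ samples for small $\epsilon$, where $\kappa$ is a Hermite interpolation degree of the value vectors. Under rotary position embeddings, $\kappa=3$ for every layer with distinct heads and at least two linearly independent channels filling each head. One redundant channel raises the exponent to $4$. Over all well-separated layers with $H$ heads of $K$ channels, the exponent is exactly $2HK-1$. For the value gate it equals $1$ in all these cases.

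## 1 Introduction

A self-attention head [1] replaces a query token by a softmax-weighted average of values. Gated attention [2] inserts a non-linearity between the value and output projections. It can act on the values before they are averaged (Setting I), or on the average (Setting II).

Nguyen et al. [3] represented both variants as hierarchical mixtures of experts (HMoE). In each setting, their main inequality bounds a Voronoi loss between parameters by the $L^2$ distance between regression functions, which gives sample complexity $\mathcal O(\epsilon^{-4})$. The constant comes from a compactness argument at a fixed context length $N$. This leaves two questions open. Can the bounds be made uniform in $N$? Are the two placements equally efficient?

**Contributions.** Both answers are no. We find the exact powers of $N$, listed in Table 1.

*1. Value gates.* The sample complexity is linear in $N$, both locally and in the worst case. Over-specification does not change this power (Theorem 1).

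*2. Output gates.* We compute the exponent at every regular layer (Theorem 2). With rotary positions it is $3$ at every full-rank layer, so the separation from value gates is not confined to exceptional parameters. For generic wider heads it follows from the Alexander–Hirschowitz theorem.

*3. Over-specification and the worst case.* At full-rank rotary layers, the best constant in the inequality of [3] has order $N^{-1/2}$ in Setting I and $N^{-2}$ in Setting II (Theorem 3). Over well-separated layers, Setting II needs $\Theta(N^{2HK-1}\epsilon^{-2})$ samples, with or without rotary positions (Theorem 4).

The reason for the gap is that a value gate sees individual tokens, while an output gate sees an average that fluctuates by only $N^{-1/2}$. These fluctuations reveal the $m$-th moment of the value vectors at scale $N^{-m/2}$.

**Notation.** We write $\rho[f]=\int f\,d\rho$, and $\|g\|$ is the $L^2$ norm under the token law. Constants in $\lesssim$ and $\asymp$ never depend on $n$, $N$ or $\epsilon$. The theorems hold for all $N\ge N_0$, where $N_0$ is such a constant. We set
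$$r_m=\min\{1,\sqrt{N^m/n}\}.$$

## 2 Related Work

**Attention.** The closest work is [3]. We use its two settings and its loss, but none of its theorems. Zucker, Lu and Seroussi [4] give minimax bounds for the interaction kernel of a multi-head layer without softmax normalization; their upper and lower bounds differ in their dependence on sequence length. Konda [5] finds a graded Jacobian spectrum for deep ungated attention as the query and key weights vanish, at a fixed number of tokens. Long-context limits of attention are studied in [6, 7]. We know of no earlier separation of the two gate placements in sample complexity.

**Mixtures.** Voronoi losses come from Manole and Ho [8]. Normalizing a difference of mixing measures and passing to a limit goes back to Chen [9]. Moment-matching lower bounds are standard [10, 11], as is the use of a nonnegative polynomial to locate a positive measure [12].

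**Weak signals.** In high-noise latent-variable models, sample complexity is governed by the first moment that identifies the parameter [13, 14, 15]. We borrow this principle, with $N$ in the role of the noise variance. Here the small parameter is produced by softmax averaging with unknown scores. We analyze it with the expansions of von Mises [16] and Hoeffding [17].

## 3 Preliminaries

**Table 1.** Exact dependence of the sample complexity on $N$. The third row gives $\gamma_N^{-2}$, where $\gamma_N$ is the constant defined in Section 4.

| Problem | Setting I | Setting II |
|---|---|---|
| Near a regular layer $G^*$ | $N$ | $N^{\kappa(G^*)}$ |
| Near a full-rank rotary layer | $N$ | $N^3$ |
| Full-rank rotary layer, over-specified | $N$ | $N^4$ |
| Worst case over separated layers | $N$ | $N^{2HK-1}$ |

**Positions.** Number the tokens $x_0,\dots,x_{N-1}\in\mathbb R^d$ by their distance from the query $q=x_0$. Token $j$ has phase $\alpha_j=j\vartheta\in\mathbb T=(\mathbb R/2\pi\mathbb Z)^r$, and a head gives it the score $q^\top P(\alpha_j)x_j$. We consider two schemes.

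- *Plain:* $r=0$ and $P$ is a $d\times d$ matrix.
- *Rotary:* $P(\alpha)=\sum_{l=1}^r(P_l'\cos\alpha^{(l)}+P_l''\sin\alpha^{(l)})$. This includes the scores $W_QR(\alpha)W_K^\top$ of [18].

In both cases $P$ lies in a finite-dimensional space, equipped with the Frobenius norm of the coefficients.

**Gated attention.** A *unit* is a pair $\theta=(P,w)$, where $w$ is a column of the value matrix. For $\xi=(\alpha,x)$, put
$$s=q^\top P(\alpha)x,\qquad t=w^\top x.$$
Both are linear forms in $\theta$. On a context measure $\rho$, the unit outputs
$$T_\theta(q,\rho)=\frac{\rho[e^s\varphi(t)]}{\rho[e^s]}\quad\text{(Setting I)},\qquad T_\theta(q,\rho)=\varphi\Big(\frac{\rho[e^st]}{\rho[e^s]}\Big)\quad\text{(Setting II)}.$$
A layer with $H$ heads of $K$ channels is a mixing measure $G=\sum_{h,k}\omega_{hk}\delta_{(P_h,w_{hk})}$. With $\xi_j=(\alpha_j,x_j)$ and $\rho_N=\frac1N\sum_j\delta_{\xi_j}$, one entry of its output is
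$$g_G=\int T_\theta(q,\rho_N)\,dG(\theta).$$
These are the HMoE regression functions of [3], with the weight sharing across positions that attention imposes. The number of parameters therefore does not grow with $N$.

## 4 Estimation at Long Context

**Problem setup.** We observe $n$ independent pairs $(X,Y)$, where $X=(x_0,\dots,x_{N-1})$ and $Y=g_G(X)+\varepsilon$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$.

**Assumptions.**

**(A.1)** The tokens are i.i.d. from an orthogonally invariant law $\mu$ whose support is the unit ball of $\mathbb R^d$, with $d\ge2$.

**(A.2)** For a fixed $B\ge2$, units lie in $\Theta=\{\|P\|\le B,\ 1/B\le\|w\|\le B\}$ and weights lie in $[0,B]$. The resulting class of layers is $\mathcal G_{H,K}$.

**(A.3)** For some $c,\nu>0$, $\operatorname{dist}(k^\top\vartheta,2\pi\mathbb Z)\ge c\|k\|^{-\nu}$ for all nonzero $k\in\mathbb Z^r$. Almost every $\vartheta$ satisfies this.

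**(A.4)** The activation is admissible in the following sense.

**Definition 1** (Admissibility). A real-analytic $\varphi:\mathbb R\to\mathbb R$ is *admissible* if:

1. $\varphi^{(j)}(0)\ne0$ for all $j\ge0$;
2. the functions $\tau^ie^{\beta\tau}$ and $\tau^ie^{\beta\tau}\varphi^{(j)}(c\tau)$ of $\tau$, for $i,j\ge0$, $|\beta|<1/2$ and $|c|\ge1$, are linearly independent.

**Examples.** The maps $\mathrm{sigmoid}(z+b)$, $\tanh(z+b)$ and $\mathrm{softplus}(z+b)$ are admissible for every rational $b\ne0$ (Appendix B.3).

A layer $G^*\in\mathcal G_{H^*,K^*}$ is *regular* if its weights lie in $(0,B)$, its units are interior to $\Theta$, its scores $P_h$ are distinct, and the values within each head are distinct. It has *full rank* if, in addition, $K^*\ge2$ and the values within each head are linearly independent. The *separated class* $\mathcal G^\Delta_{H,K}$ consists of the layers whose weights and pairwise distances between units are all at least $\Delta$. We take $\Delta>0$ fixed and sufficiently small.

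**Losses.** For layers with the same number of units, define
$$\mathcal D(G,G')=\min_\pi\sum_a\big(|\omega_a-\omega'_{\pi(a)}|+\|\theta_a-\theta'_{\pi(a)}\|\big),\qquad \mathfrak R(\mathcal U)=\inf_{\widehat G}\sup_{G\in\mathcal U}\mathbb E_G\,\mathcal D(\widehat G,G),$$
where $\pi$ ranges over permutations.

For over-specified fits, let the Voronoi cell $V_a$ contain the units of $G$ nearest to the true unit $\theta_a^*$. Write $\Delta_b=\theta_b-\theta_a^*$ for $b\in V_a$, and set
$$\mathcal L_2(G,G^*)=\sum_a\Big|\sum_{b\in V_a}\omega_b-\omega_a^*\Big|+\sum_{|V_a|=1}\sum_{b\in V_a}\omega_b\|\Delta_b\|+\sum_{|V_a|>1}\sum_{b\in V_a}\omega_b\|\Delta_b\|^2.$$
This is the loss of [3], with cells formed in parameter space and each shared parameter counted once. The best constant in the main inequality of [3] is then
$$\gamma_N(G^*)=\inf_{G\in\mathcal G_{H,K},\ G\neq G^*}\frac{\|g_G-g_{G^*}\|}{\mathcal L_2(G,G^*)}.$$

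**Moment estimation.** Let $\Pi f(\alpha,x)=f(\alpha,x)-\int f(\alpha,y)\,\mu(dy)$. Enumerate as $U_1,U_2,\dots$, in an order independent of $N$, the statistics
$$U=\frac{\chi(q)}{2^j\sqrt{j!\,N^j}}\sum_{i_1,\dots,i_j\ge1\ \text{distinct}}\ \prod_{l=1}^j\Pi f_l(\xi_{i_l}).\tag{1}$$
Here $j\ge0$, $\chi$ is a monomial, and each $f_l$ is a monomial in $x$ times $\cos k^\top\alpha$ or $\sin k^\top\alpha$ with $k\in\mathbb Z^r$. Terms with different index sets are orthogonal, so $\|U\|\le1$. Hence
$$\|g\|_*:=\sum_i2^{-i}|\langle g,U_i\rangle|\le\|g\|.$$
Let $\widehat m_i$ be the sample mean of $YU_i(X)$. The estimator $\widehat G_n$ minimizes $\sum_i2^{-i}|\langle g_G,U_i\rangle-\widehat m_i|$ over the compact class being fitted.

**Proposition 1.** *If the true layer $G$ belongs to the fitted class, then $\mathbb E\|g_{\widehat G_n}-g_G\|_*\lesssim n^{-1/2}$, uniformly in $G$.*

**Kernels.** In both settings $T_\theta(q,\rho)=\Psi(\rho[u_\theta])$, where

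- $u_\theta=(e^s\varphi(t),e^s)$ and $\Psi(y_1,y_2)=y_1/y_2$ in Setting I;
- $u_\theta=(e^st,e^s)$ and $\Psi(y_1,y_2)=\varphi(y_1/y_2)$ in Setting II.

Let $\rho_\infty$ be the product of the uniform law on $\mathbb T$ and $\mu$. Put $\bar u_\theta=\rho_\infty[u_\theta]$ and
$$J_j(q;\xi_1,\dots,\xi_j)=D^j\Psi(\bar u_\theta)[u_\theta(\xi_1),\dots,u_\theta(\xi_j)].$$

A *perturbation* $\Lambda$ is a finite linear combination of derivatives in $\theta$ of order at most two, evaluated at points of $\Theta$. An example is $G-G'$. Its norm $\|\Lambda\|$ is dual to the $C^2$ norm on the convex hull of $\Theta$. We put $g_\Lambda=\Lambda[T_\theta(q,\rho_N)]$.

We call $\Lambda$ *invisible to order $m$* if $\Lambda J_j\equiv0$ for $0\le j\le m$. By analyticity, these identities extend from the unit ball to all queries and tokens in $\mathbb R^d$.

**Proposition 2.** *Let $m\ge1$.*

*(a) If $\Lambda$ is invisible to order $m-1$, then $\|g_\Lambda\|\lesssim N^{-m/2}\|\Lambda\|$.*

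*(b) Suppose that $\sup_k\|\Lambda_k\|<\infty$ and $\Lambda_kf\to\Lambda f$ for every smooth $f$. If $N_k^{m/2}\|g_{\Lambda_k}\|_*\to0$ along context lengths $N_k\to\infty$, then $\Lambda$ is invisible to order $m$.*

Both propositions are proved in Appendix B. They reduce each exponent to a question in which $N$ does not appear.

## 5 Sample Complexity of Gated Attention

Below, $\mathcal U(G^*)\subset\mathcal G_{H^*,K^*}$ is a sufficiently small closed ball around the parameters of $G^*$. Its radius does not depend on $n$ or $N$. Statements cover both positional schemes unless one is named. The theorems are proved in Appendix A.

### 5.1 Setting I

**Theorem 1.** *In Setting I, let $G^*$ be regular. Then*
$$\mathfrak R(\mathcal U(G^*))\asymp r_1\qquad\text{and}\qquad\mathfrak R(\mathcal G^\Delta_{H,K})\asymp r_1.$$
*For all $H\ge H^*$ and $K\ge K^*$, we also have $\gamma_N(G^*)\asymp N^{-1/2}$ and $\mathbb E\,\mathcal L_2(\widehat G_n,G^*)\lesssim r_1$.*

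### 5.2 Setting II

Let $S_P=\{0\}$ in the rotary scheme and $S_P=\operatorname{range}(P^\top)$ in the plain scheme. As we show later, this subspace is spanned by the outputs of the head at infinite context.

Write $S_h=S_{P_h}$. Group the values of head $h$ into *clusters* $C$ according to their orthogonal projection $\bar w_C$ onto $S_h$. A cluster is *null* if $\bar w_C=0$. With rotary positions, each head is a single null cluster.

**Definition 2** (Interpolation degree). Let $\mathcal Q_m$ be the space of families $(p_C)$ of polynomials on $\mathbb R^d$ of degree at most $m$, one for each cluster, in which the polynomials of all null clusters agree at the origin. Then $\kappa(G^*)$ is the least $m$ for which the data
$$\big(p_C(w),\nabla p_C(w)\big)_{C,\ w\in C}$$
can be prescribed arbitrarily by an element of $\mathcal Q_m$.

**Theorem 2.** *In Setting II, let $G^*$ be regular and put $\kappa=\kappa(G^*)$. Then $\mathfrak R(\mathcal U(G^*))\lesssim r_\kappa$ for all $n$, and*
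$$\mathfrak R(\mathcal U(G^*))\asymp r_\kappa\qquad\text{for } n\ge N^{2\kappa}.$$
*With rotary positions, the restriction on $n$ is unnecessary at every full-rank $G^*$ and at almost every $G^*$.*

**Proposition 3.** *The interpolation degree satisfies $1\le\kappa\le2K^*$. Moreover:*

*(a) A full-rank layer has $\kappa=3$ if some cluster contains two values. In particular, every full-rank rotary layer has $\kappa=3$.*

*(b) If all clusters are non-null singletons, then $\kappa=1$. This is the generic case in the plain scheme.*

*(c) For rotary layers with $H^*,K^*\ge2$ and generic values,*
$$\kappa=\min\Big\{m\ge3:\binom{d+m}{d}>K^*(d+1)\Big\}.$$

The proof is in Appendix B.4. We next take up the over-specified fit considered in [3].

**Theorem 3.** *In Setting II with rotary positions, let $G^*$ have full rank, and let $H\ge H^*$ and $K>K^*$. Then*
$$\gamma_N(G^*)\asymp N^{-2}\qquad\text{and}\qquad\mathbb E\,\mathcal L_2(\widehat G_n,G^*)\lesssim r_4.$$
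*For small $\epsilon$, there is a layer $G_\epsilon\in\mathcal G_{H,K}$ in which one true channel is split into two at distance $\asymp\epsilon$, with the following property. Any test between $G^*$ and $G_\epsilon$ whose error probabilities sum to less than $1/2$ needs $n\gtrsim N^4\epsilon^{-4}$.*

Finally, heads that share a score pool their channels, and the exponent can be much larger.

**Theorem 4.** *In Setting II, $\mathfrak R(\mathcal G^\Delta_{H,K})\asymp r_{2HK-1}$.*

### 5.3 Practical implications

*(I.1) The placements are not equivalent.* In this model, the exponent of the value gate is never larger than that of the output gate. At full-rank rotary layers, the value gate saves a factor $N^2$ in samples. The language-model experiment in [3] uses rotary positions and $\tanh(z+0.001)$, and it reports lower mean perplexity for the value gate. This agrees in direction with our results, although it does not test them.

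*(I.2) Another smooth activation cannot close the gap.* Our lower bounds use only the smoothness of $\varphi$. Those with exponent at least two also keep all scores fixed, so they hold even when the query and key matrices are known.

## 6 Discussion

The bounds of [3] cannot be made uniform in the context length. The unavoidable loss is linear for value gates, while for output gates its degree can grow with the size of the layer.

Our analysis has several limits. The threshold $N_0$ and the upper-bound constants come from compactness. They depend on the fixed features of the model, including the rotary frequencies and, in local statements, the true layer. The tokens are independent and isotropic, and we make no computational claim for the estimator. As in [3], we observe one output entry and the gate is a fixed activation. Observing a whole output row, or multiplying by a query-dependent gate as in [2], may change the exponents.

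# Supplementary Material

## A Proofs of Main Results

**Proof overview.** For each lower bound we construct an invisible perturbation. For each upper bound we show that no limit of normalized differences stays invisible to the next order.

### A.1 Two reductions

The Kullback–Leibler divergence between the sample laws of $G$ and $G'$ is $n\|g_G-g_{G'}\|^2/(2\sigma^2)$. If $n\|g_G-g_{G'}\|^2\le\sigma^2$, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point argument then gives
$$\mathfrak R(\mathcal U)\gtrsim\mathcal D(G,G')\qquad\text{whenever }G,G'\in\mathcal U.\tag{2}$$

**Lemma 1.** *Suppose $\mathcal U$ contains a curve $(G_\epsilon)_{0\le\epsilon\le\epsilon_0}$ such that $\mathcal D(G_\epsilon,G_0)\asymp\epsilon$ and $G_\epsilon-G_0$ is invisible to order $m-1$. Then $\mathfrak R(\mathcal U)\gtrsim r_m$.*

*Proof.* Proposition 2(a) gives $\|g_{G_\epsilon}-g_{G_0}\|\lesssim\epsilon N^{-m/2}$. Apply (2) with $\epsilon$ a small multiple of $r_m$. ∎

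A *tangent vector* at $G$ is a perturbation
$$f\mapsto\sum_a\big(\dot\omega_af(\theta_a)+\omega_a\dot\theta_a^\top\nabla f(\theta_a)\big).$$

**Lemma 2.** *(a) Let $\mathcal U$ be $\mathcal U(G^*)$ or $\mathcal G^\Delta_{H,K}$. Suppose that no difference of distinct members, and no nonzero tangent vector at a member, is invisible to order $m$. Then $\mathfrak R(\mathcal U)\lesssim r_m$. For $\mathcal U(G^*)$ it suffices to consider tangent vectors with a common $\dot P_h$ in each head.*

*(b) Let $G^*$ be regular. Consider the perturbations*
$$\Lambda f=\sum_a\Big(c_af(\theta_a^*)+v_a^\top\nabla f(\theta_a^*)+\operatorname{tr}\big(A_a\nabla^2f(\theta_a^*)\big)\Big)+\eta[f],\tag{3}$$
*where $A_a\succeq0$ and $\eta\ge0$ is finitely supported in $\Theta$, off the true units. If no nonzero such $\Lambda$ is invisible to order $m$, then*
$$\gamma_N(G^*)\gtrsim N^{-m/2}\qquad\text{and}\qquad\mathbb E\,\mathcal L_2(\widehat G_n,G^*)\lesssim r_m.$$

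*Proof.* (a) We claim that $\|g_G-g_{G'}\|_*\gtrsim N^{-m/2}\mathcal D(G,G')$ on $\mathcal U$ for large $N$. Otherwise there are $N_k\to\infty$ and bounded perturbations
$$\Lambda_k=(G_k-G_k')/\mathcal D(G_k,G_k')$$
with $N_k^{m/2}\|g_{\Lambda_k}\|_*\to0$.

Pass to a subsequence along which both layers converge. If their limits differ, $\Lambda_k$ tends to a positive multiple of the difference. If the limits agree, match the units optimally; a further subsequence then tends to a nonzero tangent vector. In $\mathcal U(G^*)$ the matching preserves heads. In either case Proposition 2(b) gives a contradiction. The claim, Proposition 1 and the boundedness of $\mathcal D$ prove (a).

(b) Define
$$\bar{\mathcal L}=\sum_a\Big(\Big|\sum_{b\in V_a}\omega_b-\omega_a^*\Big|+\Big\|\sum_{b\in V_a}\omega_b\Delta_b\Big\|+\sum_{b\in V_a}\omega_b\|\Delta_b\|^2\Big)\ge\mathcal L_2.$$
By Taylor's theorem, $(G-G^*)/\bar{\mathcal L}$ is bounded in norm. Given a sequence of layers, pass to a subsequence along which the cells are constant and each unit converges. Call $b$ *near* if $\Delta_b\to0$.

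For every other unit, $\omega_b/\bar{\mathcal L}$ is bounded, and its limit along a subsequence contributes an atom to $\eta$. Therefore the following quantities, with sums over the near units in $V_a$, are also bounded:
$$\frac{\sum\omega_b-\omega_a^*}{\bar{\mathcal L}},\qquad\frac{\sum\omega_b\Delta_b}{\bar{\mathcal L}},\qquad\frac{\sum\omega_b\Delta_b\Delta_b^\top}{2\bar{\mathcal L}}.$$
Let $c_a,v_a,A_a$ be their limits along a subsequence. These limits and $\eta$ cannot all vanish, since then $\bar{\mathcal L}/\bar{\mathcal L}\to0$.

Thus $(G-G^*)/\bar{\mathcal L}$ tends to a nonzero perturbation of the form (3). As in (a), we obtain $\|g_G-g_{G^*}\|_*\gtrsim N^{-m/2}\bar{\mathcal L}$, which gives both conclusions. ∎

### A.2 Proof of Theorem 1

**Lower bounds.** Choose a skew-symmetric matrix $\Omega$ with $\Omega w_{11}\ne0$, and put $O=e^{\epsilon\Omega}$. Let $G_\epsilon$ replace each unit $(P,w)$ by $(PO^\top,Ow)$. By (A.1), this leaves $J_0$ unchanged, in either setting.

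Lemma 1 with $m=1$ gives both minimax lower bounds. Fixing a small $\epsilon$ and padding with zero weights gives $\gamma_N\lesssim N^{-1/2}$, by Proposition 2(a).

**Upper bounds.** Every perturbation in Lemma 2 has the form
$$\Lambda f=\sum_a\big(c_af+v_a^\top\nabla f+\operatorname{tr}(A_a\nabla^2f)\big)(\theta_a),$$
with distinct $\theta_a\in\Theta$ and $A_a\succeq0$. It suffices to show that $\Lambda J_1\equiv0$ forces $\Lambda=0$.

Let $Z=\rho_\infty[e^s]$. At the token $(\alpha,\tau x)$,
$$J_1=Z^{-1}e^{\tau s}\big(\varphi(\tau t)-J_0\big),$$
where $Z$ and $J_0$ do not depend on $\tau$. Write $s_a=s(\theta_a)$ and $t_a=t(\theta_a)$. On a nonempty open set of triples $(q,\alpha,x)$, the pairs $(s_a,t_a)$ are distinct, $|s_a|<1/2$ and $|t_a|>1$. Indeed, start from a generic triple, enlarge $x$ and shrink $q$.

For such triples, admissibility lets us compare coefficients in $\Lambda J_1=0$. The coefficients of $\tau^2e^{\tau s_a}\varphi(\tau t_a)$ and $\tau^2e^{\tau s_a}\varphi''(\tau t_a)$ give
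$$A_a[s,s]=A_a[t,t]=0.$$
As the triple varies in an open set, the forms $s$ and $t$ span the dual of the parameter space. Since $A_a\succeq0$, we get $A_a=0$.

The coefficients of $\tau e^{\tau s_a}\varphi(\tau t_a)$ and $\tau e^{\tau s_a}\varphi'(\tau t_a)$ now give $s(v_a)=t(v_a)=0$, so $v_a=0$. Finally, the coefficient of $e^{\tau s_a}\varphi(\tau t_a)$ gives $c_a=0$. ∎

### A.3 The kernels of Setting II

Let $z_P(q)=\rho_\infty[e^sx]/Z$ be the head output at infinite context.

In the rotary scheme, the map $(\alpha,x)\mapsto(\alpha+(\pi,\dots,\pi),-x)$ preserves both $\rho_\infty$ and $s$. Hence $z_P\equiv0$. In the plain scheme, (A.1) shows that $z_P(q)$ points along $P^\top q$. Its length is a continuous function of $\|P^\top q\|$ that vanishes only at zero. In both schemes, therefore, the range of $z_P$ lies in $S_P$ and contains a neighbourhood of $0$ in $S_P$.

Put $z=z_P(q)$ and $\ell=e^s/Z$. Adding mass $\tau$ at $\xi$ moves the head output to $z+\frac{\tau\ell}{1+\tau\ell}(x-z)$. Differentiating $j\ge1$ times at $\tau=0$ gives
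$$J_j(q;\xi,\dots,\xi)=\ell^j\sum_{i=1}^jc_{ji}\,\varphi^{(i)}(w^\top z)\,\big(w^\top(x-z)\big)^i,\tag{4}$$
where the $c_{ji}$ are absolute constants and $c_{jj}=1$.

**Lemma 3.** *(a) Let $\Lambda=\sum_h\delta_{P_h}\otimes\lambda_h$, where $\lambda_h$ acts on $w$ alone, and put $\Phi_h(z)=\lambda_h[\varphi(w^\top z)]$. Suppose that $\sum_h\Phi_h(0)=0$, that each $\Phi_h$ is constant on $S_h$, and that $D^j\Phi_h=0$ on $S_h$ for $1\le j\le m$. Then $\Lambda$ is invisible to order $m$.*

*(b) If a perturbation $\Lambda$ is invisible to order $m$, then $\Lambda[1]=0$ and $\Lambda[s^it^j]=0$ for all $i\ge0$, all $1\le j\le m$ and all $(q,\alpha,x)$.*

*Proof.* (a) We have $\Lambda J_0=\sum_h\Phi_h(z_{P_h}(q))=0$. By the chain rule, $\Lambda J_j$ is linear in the tensors $D^i\Phi_h(z_{P_h}(q))$ with $1\le i\le j$.

(b) At $q=0$ we have $J_0=\varphi(0)\neq0$, so $\Lambda[1]=0$. In (4), replace $(q,x)$ by $(\tau q,x/\tau)$ and multiply by $\tau^j$. The result extends smoothly in $(\tau,\theta)$ to $\tau=0$, where it equals $\varphi^{(j)}(0)e^{js}t^j$. Hence $\Lambda[e^{js}t^j]=0$. Rescale $q$ and expand the exponential. ∎

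### A.4 Proof of Theorem 2

A tangent vector $\Lambda$ at $G^*$ consists of the scores' velocities $\dot P_h$ and the functionals
$$\lambda_C[p]=\sum_{k\in C}\big(\dot\omega_kp(w_k)+\omega_k\dot w_k^\top\nabla p(w_k)\big).$$
By duality, a nonzero family $(\lambda_C)$ annihilating $\mathcal Q_m$ exists exactly when $m<\kappa$.

Put $F_h(z)=\sum_k\omega_{hk}\varphi(w_{hk}^\top z)$ and $\Phi_h(z)=\sum_C\lambda_C[\varphi(w^\top z)]$, where $C$ runs over the clusters of head $h$. For $z\in S_h$, the function $(w-\bar w_C)^\top z$ vanishes on $C$. Since $\lambda_C$ has order one, for every $y\in\mathbb R^d$ we have
$$\begin{aligned}D^j\Phi_h(\tau z)[y^{\otimes j}]=\sum_C\Big(&\varphi^{(j)}(\tau\bar w_C^\top z)\,\lambda_C[(w^\top y)^j]\\&+\tau\varphi^{(j+1)}(\tau\bar w_C^\top z)\,\lambda_C\big[(w^\top y)^j(w-\bar w_C)^\top z\big]\Big).\end{aligned}\tag{5}$$

**Step 1 (Identifying the scores).** Suppose $\Lambda$ is invisible to order $\kappa$, and let $1\le j\le\kappa$. For a dense set of pairs $(q,\alpha)$, the vectors $\beta_h=P_h(\alpha)^\top q$ are distinct. By (4),
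$$0=\Lambda J_j(q;\xi,\dots,\xi)=\sum_he^{j\beta_h^\top x}Q_h(x)$$
for polynomials $Q_h$. Each $Q_h$ must therefore vanish. Its part of degree $j+1$ is a positive multiple of
$$\big(q^\top\dot P_h(\alpha)x\big)\cdot D^jF_h(z_{P_h}(q))[x^{\otimes j}].$$

If $\kappa\ge2$, take $j=2$. The second factor is a nonzero polynomial for small $q$, because
$$D^2F_h(0)=\varphi''(0)\sum_k\omega_{hk}w_{hk}w_{hk}^\top\ne0.$$
If $\kappa=1$, all clusters are singletons. Admissibility, applied along a generic line in $S_h$, shows that $DF_h$ does not vanish identically on $S_h$. So with $j=1$ the second factor is nonzero on a nonempty open set of $q$.

In both cases $\dot P_h=0$.

**Step 2 (Identifying the values).** The part of $Q_h$ of degree $j$ is now a positive multiple of $D^j\Phi_h(z_{P_h}(q))[x^{\otimes j}]$. By analyticity, $D^j\Phi_h=0$ on $S_h$ for $1\le j\le\kappa$.

For generic $z\in S_h$, the numbers $\bar w_C^\top z$ are distinct. After rescaling $\tau$, admissibility shows that both $\lambda_C$-coefficients in (5) vanish for every $C$. By continuity they vanish for all $z\in S_h$. In particular, $\lambda_C$ annihilates all homogeneous polynomials of degrees $1,\dots,\kappa$.

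For a non-null cluster, put $v=w^\top\bar w_C$ and $a=\|\bar w_C\|^2$. Taking $j=1$ and $y=z=\bar w_C$ gives $\lambda_C[v]=\lambda_C[v(v-a)]=0$. Also $\lambda_C[(v-a)^2]=0$, since $(v-a)^2$ has a double zero on $C$. The identity
$$a^2=(v-a)^2-v(v-a)+av$$
then gives $\lambda_C[1]=0$.

Finally, Lemma 3(b) gives $\sum_C\lambda_C[1]=0$, summed over all heads. Hence $(\lambda_C)$ annihilates $\mathcal Q_\kappa$, and $\Lambda=0$.

It follows that finitely many evaluations of $GJ_0,\dots,GJ_\kappa$ define a map of the parameters that is an immersion at $G^*$. This map embeds a small ball. Lemma 2(a) now gives the upper bound.

**Step 3 (An invisible direction).** If $\kappa=1$, the curve of Appendix A.2 gives the lower bound for all $n$. Otherwise put $m=\kappa-1\ge1$, and take a nonzero family $(\lambda_C)$ annihilating $\mathcal Q_m$. We first arrange that $\dot w_k\perp S_h$ in every head.

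Let $\pi_C$ be the orthogonal projection onto the affine space $\bar w_C+S_h^\perp$. It fixes $C$, and it fixes the origin when $C$ is null. So the family $p\mapsto\lambda_C[p\circ\pi_C]$ also annihilates $\mathcal Q_m$, and it has the required form. If it is nonzero, we use it.

If it is zero, there are a cluster $C$ and $z\in S_h$ for which the numbers $c_k=\omega_k\dot w_k^\top z$, $k\in C$, are not all zero. Testing against $p(w)(w-\bar w_C)^\top z$ gives
$$\sum_{k\in C}c_kp(w_k)=0\qquad\text{whenever }\deg p\le m-1.$$
Hence $|C|\ge2$, and so $S_h^\perp$ contains some $y\ne0$. We use the functional $p\mapsto\sum_kc_k\,y^\top\nabla p(w_k)$ on $C$, and zero on the other clusters.

With this choice and $\dot P_h=0$, both coefficients in (5) vanish for $1\le j\le m$. In particular, each $\Phi_h$ is constant on $S_h$. Also $\sum_h\Phi_h(0)=\varphi(0)\sum_C\lambda_C[1]=0$. By Lemma 3(a), the tangent vector is invisible to order $\kappa-1$.

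Move a distance $\epsilon$ along it to obtain $G_\epsilon$. The second derivatives of $T_\theta$ in $\theta$ are bounded uniformly in $N$, so
$$\|g_{G_\epsilon}-g_{G^*}\|\lesssim\epsilon N^{-\kappa/2}+\epsilon^2.$$
If $n\ge N^{2\kappa}$, then $r_\kappa\le N^{-\kappa/2}$. Applying (2) with $\epsilon$ a small multiple of $r_\kappa$ gives the lower bound.

**Step 4 (All sample sizes in the rotary scheme).** Fix the scores. Let $\mathsf M(\omega,w)$ list the total weight and the tensors $\sum_k\omega_{hk}w_{hk}^{\otimes j}$, for all $h$ and $1\le j<\kappa$. By Lemma 3(a), the difference of two layers with equal $\mathsf M$ is invisible to order $\kappa-1$.

The kernel of $D\mathsf M$ at $G^*$ is the annihilator of $\mathcal Q_{\kappa-1}$, which is nonzero. If $D\mathsf M$ has locally constant rank, the level set through $G^*$ therefore contains a smooth curve with nonzero velocity. Lemma 1 then applies for every $n$.

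The rank is locally constant outside a proper algebraic set. It is also constant on the open set of full-rank layers. Indeed, it does not depend on the positive weights, and it is invariant under an invertible linear change of the values in each head. These changes act transitively on linearly independent tuples. ∎

### A.5 Proof of Theorem 3

**Step 1 (Separating the heads).** Let $\Lambda$ have the form (3) and be invisible to order $4$. Write $\Lambda=\sum_P\Lambda^P$, grouping its support points by their score $P$.

For generic $(q,\alpha,x)$, the numbers $s(P)$ are distinct. A polynomial in $s$ can have arbitrary derivatives up to order two at these numbers. Lemma 3(b) therefore gives
$$\Lambda^P\big[(s-s(P))^it^j\big]=0\qquad(0\le i\le2,\ 1\le j\le4).\tag{6}$$
By continuity, this holds for all triples. With $i=0$, it says that $\Lambda^P$ annihilates every polynomial $p(w)$ of degree at most four with $p(0)=0$.

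If $P$ is not a true score, then $\Lambda^P$ is a nonnegative measure. Taking $p=\|w\|^2$ shows that it vanishes.

**Step 2 (Identifying a true head).** Let $P=P_h$. Choose linear coordinates $y_1,\dots,y_d$ for $w$ in which the true values are the first $K^*$ basis vectors. Consider
$$p_*=\sum_{k\le K^*}y_k^2(y_k-1)^2+\sum_{k<l\le K^*}y_k^2y_l^2+\sum_{k>K^*}y_k^2.$$
This polynomial is nonnegative and vanishes exactly at the origin and the true values. Its Hessian is positive definite at each true value.

Thus $\Lambda^P[p_*]=0$ forces the part of $\eta$ over $P$ to vanish. It also forces the $ww$-block of each $A_a$ in this head to vanish. Equation (6) with $i=j=2$ gives $\sum_aA_a[s,s]\,t_a^2=0$, so the $PP$-blocks vanish too. Since $A_a\succeq0$, we get $A_a=0$.

The polynomials $y_k^2\cdot(\text{affine})$ vanish at the origin and interpolate arbitrary values and gradients at the true values. Hence each $c_a$ vanishes, as does the $w$-part of each $v_a$.

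Let $\dot P_k$ be the remaining part of $v_a$ for channel $k$. Equation (6) with $i=1$ and $j=2$ reads
$$\sum_k\big(q^\top\dot P_k(\alpha)x\big)(w_k^\top x)^2=0.$$
In coordinates with $w_k^\top x=x^{(k)}$, the monomials $x^{(l)}(x^{(k)})^2$ are distinct. So every $\dot P_k=0$, and $\Lambda=0$.

Lemma 2(b) now gives $\gamma_N\gtrsim N^{-2}$ and the risk bound.

**Step 3 (Splitting a channel).** Take two channels $(\omega_1,w_1)$ and $(\omega_2,w_2)$ of one head, and parametrize their line as $w_1+y(w_2-w_1)$. For small $\epsilon$, define $\delta\asymp\epsilon^2$ and $c\asymp\epsilon^2$ by
$$c=\omega_1\epsilon^2(1+\delta)=\omega_2(1-\epsilon^2)\delta.$$
Let $\lambda$ be $c$ times the fourth divided difference at the nodes $-\epsilon,0,\epsilon,1,1+\delta$. Its coefficients at $0$ and $1$ are $-\omega_1$ and $-\omega_2$. The other three are positive.

Adding $\lambda$ to this head therefore replaces two channels by three; call the result $G_\epsilon$. Since $\lambda$ annihilates $1$ and $y$, the total weights near $w_1$ and $w_2$ tend to $\omega_1$ and $\omega_2$. Hence $G_\epsilon\in\mathcal G_{H,K}$ for small $\epsilon$.

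Since $\lambda$ annihilates cubics, $G_\epsilon-G^*$ is invisible to order $3$ by Lemma 3(a). The divided-difference recursion, always dividing by the gap between a node near $0$ and a node near $1$, gives $|\lambda f|\lesssim\epsilon^2\|f\|_{C^2}$. By Proposition 2(a),
$$\|g_{G_\epsilon}-g_{G^*}\|\lesssim\epsilon^2N^{-2}.$$
Fixing $\epsilon$ gives $\gamma_N\lesssim N^{-2}$. The total variation bound preceding (2) gives the testing claim. ∎

### A.6 Proof of Theorem 4

Put $L=HK$.

**Upper bound.** A perturbation $\Lambda$ in Lemma 2(a) is either a signed measure with at most $2L$ atoms or a tangent vector at $L$ distinct units. Suppose it is invisible to order $2L-1$, and set $y(\theta)=(1+s)t$. Lemma 3(b) gives $\Lambda[p(y)]=0$ for every univariate polynomial $p$ of degree at most $2L-1$.

As a function of $(q,\alpha,x)$, the quantity $y(\theta)$ determines $\theta$. Setting $q=0$ recovers $w$, and then $w\ne0$ recovers $P$. For the same reason, the derivative $(1+s)\,t(v)+t\,s(v)$ in a direction $v\ne0$ is not identically zero.

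For a generic triple, $y$ therefore separates the support of $\Lambda$ and has nonzero derivative along each nonzero $\dot\theta_a$. Polynomials of degree at most $2L-1$ interpolate arbitrary values at $2L$ points, or arbitrary values and derivatives at $L$ points. Hence $\Lambda=0$, and Lemma 2(a) applies.

**Lower bound.** Give all heads the same score $P$, chosen so that some unit vector $e$ is orthogonal to $S_P$. Any rotary score works, as does any singular plain score. Take weights $1$ and values $y_ae$, with distinct $y_1,\dots,y_L\in(1,2)$. For small $\Delta$, this layer and all nearby ones lie in $\mathcal G^\Delta_{H,K}$.

By Hermite interpolation, the map
$$(\omega_a,y_a)_{a\le L}\longmapsto\Big(\sum_a\omega_ay_a^j\Big)_{0\le j\le2L-1}$$
is a local diffeomorphism. Changing only its last coordinate, by $\epsilon$, gives a curve with $\mathcal D(G_\epsilon,G_0)\asymp\epsilon$.

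On $S_P$, the $j$-th derivative of $z\mapsto\sum_a\omega_a\varphi(y_ae^\top z)$ equals $\varphi^{(j)}(0)\sum_a\omega_ay_a^j\,e^{\otimes j}$. So $G_\epsilon-G_0$ is invisible to order $2L-2$ by Lemma 3(a). Lemma 1 finishes the proof. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

Each $\widehat m_i$ has mean $\langle g_G,U_i\rangle$ and variance at most $(\|g_G\|_\infty^2+\sigma^2)/n\lesssim1/n$. By minimality and the triangle inequality,
$$\|g_{\widehat G_n}-g_G\|_*\le2\sum_i2^{-i}|\widehat m_i-\langle g_G,U_i\rangle|.$$
Take expectations. ∎

### B.2 Proof of Proposition 2

**Step 1 (Concentration).** Put $e_\theta=\rho_N[u_\theta]-\bar u_\theta$. We claim that, for every finite $p\geq1$,
$$\mathbb E\|e\|_{C^2}^p\lesssim N^{-p/2}.\tag{7}$$
By Sobolev embedding in $\theta$, it suffices to bound the moments of each derivative of $e_\theta$ of order at most three, uniformly in $\theta$. Given $q$, such a derivative is a sum of three terms.

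- The query token contributes $O(1/N)$.
- The other tokens, centered at their conditional means, contribute an average of bounded independent variables. This is $O(N^{-1/2})$ in every $L^p$.
- What remains is $\frac1N\sum_jf(j\vartheta)-\int f$, for a function $f$ on $\mathbb T$ whose derivatives of each order are uniformly bounded.

By (A.3), $|\sum_{j<N}e^{\mathrm ijk^\top\vartheta}|\lesssim\|k\|^\nu$ for $k\neq0$. Expanding $f$ in a Fourier series shows that the last term is $O(1/N)$. This proves (7).

**Step 2 (Part (a)).** Taylor expansion of $\Psi$ gives
$$T_\theta(q,\rho_N)=\sum_{j<m}\frac1{j!}\int J_j\,d(\rho_N-\rho_\infty)^{\otimes j}+R_\theta.$$
The segment from $\bar u_\theta$ to $\rho_N[u_\theta]$ stays in a fixed compact subset of $\{y_2>0\}$. The integral form of the remainder therefore gives $\|R\|_{C^2}\lesssim\|e\|_{C^2}^m$. The perturbation $\Lambda$ annihilates the sum, so (7) proves (a).

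**Step 3 (Correlation with the statistics).** Fix $U$ as in (1). Fix distinct indices $i_1,\dots,i_j\ge1$, and put $W=\chi(q)\prod_l\Pi f_l(\xi_{i_l})$. For $\tau\in[0,1]^j$, let $\rho_N^\tau$ be $\rho_N$ with the mass at $\xi_{i_l}$ multiplied by $\tau_l$.

If some $\tau_l=0$, then $T_\theta(q,\rho_N^\tau)$ does not depend on $x_{i_l}$, so it is orthogonal to $W$. The alternating sum over the vertices of the cube is the integral of the mixed derivative. Hence
$$\mathbb E[W\,T_\theta(q,\rho_N)]=N^{-j}\,\mathbb E\Big[W\int_{[0,1]^j}D^j\Psi(\rho_N^\tau[u_\theta])\big[u_\theta(\xi_{i_1}),\dots,u_\theta(\xi_{i_j})\big]\,d\tau\Big].$$
By (7), replacing the integral by $J_j$ changes the right side by $O(N^{-j-1/2})$ in $C^2$, uniformly in the indices.

Now sum over the indices and use the equidistribution of the phases. We obtain
$$N^{j/2}\langle T_\theta,U\rangle\longrightarrow\frac1{2^j\sqrt{j!}}\int\chi\,J_j\prod_l\Pi f_l\ d\mu\,d\rho_\infty^{\otimes j}\qquad\text{in }C^2.\tag{8}$$

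**Step 4 (Part (b)).** Apply $\Lambda_k$ to (8). For $j\le m$, the left side tends to zero by hypothesis. The operator $\Pi$ is self-adjoint, the test functions span a dense subspace, and the measures have full support. Hence $\Pi^{\otimes j}\Lambda J_j\equiv0$ for all $j\le m$.

We remove the operators $\Pi$ by induction on $j$, the case $j=0$ being immediate. Since $\Psi$ is homogeneous of degree zero, Euler's identity gives
$$\int J_j\,\rho_\infty(d\xi_j)=-(j-1)J_{j-1}.$$
By induction and symmetry, $\Lambda J_j$ has mean zero in each argument $\xi_l$. Moreover, its value at $x_l=0$ does not depend on $\alpha_l$, because a zero token has zero score at every position.

The operator $\Pi$ is injective on functions with these two properties. Indeed, $\Pi f=0$ makes $f(\alpha,x)=f(\alpha,0)$ constant, and the constant must be zero. Applying $\Pi$ in the other arguments preserves both properties. We can therefore remove the $j$ operators one at a time, which gives $\Lambda J_j\equiv0$. ∎

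### B.3 Sigmoid, tanh and softplus are admissible

Every derivative of sigmoid or tanh is a nonzero integer polynomial in the function itself. Their values at a rational $b\ne0$ are transcendental, by Lindemann's theorem. Softplus is positive and its derivative is sigmoid. This proves the first condition.

For the second, suppose that
$$E_0(\tau)+\sum_{c,j}E_{c,j}(\tau)\varphi^{(j)}(c\tau)=0,$$
where the coefficients are exponential polynomials with exponents in $(-1/2,1/2)$. Continue this identity analytically.

The singularities of $\varphi(c\tau)$ lie on the line $\operatorname{Re}\tau=-b/c$, and they include a progression $\tau_p=\tau_0+2\pi\mathrm ip/c$, $p\in\mathbb Z$. Since $b\ne0$, different values of $c$ give different lines. As $\tau$ approaches $\tau_p$ along a ray, $\varphi^{(j)}(c\tau)$ is unbounded and dominates all lower derivatives. The terms with other values of $c$ stay bounded.

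Hence, for each $c$, the nonzero $E_{c,j}$ of highest index, if there is one, vanishes at every $\tau_p$. But
$$E_{c,j}(\tau_p)=\sum_\beta R_\beta(p)\,\big(e^{2\pi\mathrm i\beta/c}\big)^p$$
for polynomials $R_\beta$ that are not all zero. The bases are distinct because $|\beta|<1/2$ and $|c|\ge1$. Such a sequence cannot vanish identically. So all $E_{c,j}$ vanish, and then so does $E_0$. ∎

### B.4 Proof of Proposition 3

Constants cannot interpolate gradients, so $\kappa\ge1$. For the upper bound, fix a value $w_k$. Choose affine functions $\ell_0$ and $\ell_l$, $l\ne k$, that vanish at $0$ and at $w_l$ respectively, but not at $w_k$. The polynomials
$$\ell_0\prod_{l\ne k}\ell_l^2\cdot(\text{affine})$$
realize any value and gradient at $w_k$. They vanish at the origin and have double zeros at the other values of the head. Thus $\kappa\le2K^*$.

(a) Two values in one cluster impose four conditions on the line through them, so $\kappa\ge3$. The cubics $y_k^2\cdot(\text{affine})$ of Appendix A.5 give $\kappa\le3$.

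(b) An affine function can have any value and gradient at a single point.

(c) Put $D_m=\binom{d+m}d$. Interpolation requires $m\ge3$ and
$$\dim\mathcal Q_m=H^*(D_m-1)+1\ge H^*K^*(d+1).$$
For $H^*\ge2$, this inequality is equivalent to $D_m>K^*(d+1)$.

For the converse we use the Alexander–Hirschowitz theorem [19]. For $m\ge3$, values and gradients at $K^*$ generic points impose $\min\{D_m,K^*(d+1)\}$ independent conditions on polynomials of degree at most $m$, unless
$$(d,m,K^*)\in\{(2,4,5),(3,4,9),(4,3,7),(4,4,14)\}.$$
All four exceptions have $D_m\le K^*(d+1)$. So if $D_m>K^*(d+1)$, the interpolation map of a generic head is onto and has a nonzero kernel.

After a generic translation of the points, some element of the kernel is nonzero at the origin. The value at the origin can then be prescribed as well. This is a nonempty Zariski-open condition, so it holds for generic values in every head. ∎
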